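\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}

\title{\bf A convergent moment-SOS hierarchy for scalar calculus of variations problems without coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sums-of-squares (moment-SOS) hierarchy is known to solve polynomial calculus of variations problems with unbounded velocities when an $L^r$ bound on the velocities of a minimizing sequence is supplied, $r$ being the degree of the Lagrangian in the velocity. We remove this hypothesis for problems with one scalar state in a compact interval and a polynomial Lagrangian that is bounded below. We construct finitely many semialgebraic lifting variables, independent of the boundary values, in which the problem becomes a linear program on compactly supported measures with polynomial data. This program has no relaxation gap, and its moment-SOS relaxations converge from below to the infimum over $W^{1,r}$, which equals the infimum over Lipschitz curves. Neither coercivity nor convexity is needed, and the Lavrentiev phenomenon is allowed. In particular, the result covers Mani\`a's example.
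\end{abstract}

\section{Introduction}

The moment-SOS hierarchy bounds the value of a polynomial optimal control problem from below by semidefinite programs. Its convergence \cite{LHPT} rests on a linear program (LP) on occupation measures \cite{Vinter} and on compactness of the state and control sets.

Unbounded controls were treated with DiPerna-Majda measures in \cite{CHK,HKW}. Sehnalov\'a, Henrion, Korda and Kru\v z\'{\i}k \cite{SHKK} obtained the same LP by homogenizing the control. For scalar calculus of variations problems they showed that it has no relaxation gap and that the hierarchy converges. They assume that a minimizing sequence satisfies $\int|u_k|^r\,dt<C$, and the constant $C$ is an input of their LP. Related results on gaps and duality appear in \cite{KR,FT}. The duality theorem of \cite{FT} assumes coercivity, up to a smooth null Lagrangian.

The bound cannot simply be omitted. For the Lagrangian $t^2u^4$, every finite $C$ gives an LP value above the infimum, while without the bound smooth test functions certify only the value zero (Section \ref{sec:ex}). A second obstruction is the Lavrentiev phenomenon \cite{Mania,BM,CM}. Smooth test functions bound the cost of all absolutely continuous curves, so they cannot detect a larger infimum over $W^{1,r}$. Mani\`a's example is set aside in \cite[Section 6.1]{SHKK} as being out of reach of homogenization.

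We compactify the time-state rectangle as well as the control. The rectangle is cut at finitely many times, and blown up near these times according to a Newton polygon construction. Polynomials in the resulting variables are test functions that may be discontinuous in the original ones.

Several ideas have earlier sources. Verification functions for scale invariant problems with a Lavrentiev gap were studied in \cite{HM}, and the gap was related to limits of a value function in \cite{BuM}. Algebraicity was used in \cite{CV} to restrict the singular sets of minimizers. We also borrow time reparametrization from \cite{ASC}, Newton polygons for differential equations from \cite{Cano}, and the smoothing of subsolutions from \cite{FS}. The approximation of geodesic distances by subanalytic functions in \cite{KO} is an analogue of our dual result.

\subsection*{Contribution}

For one scalar state in a compact interval and a polynomial Lagrangian bounded below, we prove the following.
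\begin{itemize}
\item One finite lifting, valid for all boundary values, gives a compact polynomial LP with no relaxation gap and a convergent moment-SOS hierarchy (Theorem \ref{thm:main}). No bound on minimizing sequences is assumed or used.
\item For real algebraic data, the infimum over $W^{1,r}$ can be computed to any prescribed accuracy (Corollary \ref{cor:comp}).
\end{itemize}

\subsection*{Outline}

Section \ref{sec:st} states the problem, and Section \ref{sec:lp} attaches an LP to any lifting. Section \ref{sec:val} selects the critical times and studies the value function. The lifting is built between the critical times in Section \ref{sec:strip} and near them in Section \ref{sec:crit}. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:ex} gives two examples.

\subsection*{Notations}

The cone of finite positive measures on $\mathscr A$ is $\mathcal M_+(\mathscr A)$. The median of three numbers is denoted $\med$. We write $f\asymp g$ if $f/g$ lies between two positive constants. The letters $C,K$ denote constants that may change from line to line.

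We use standard semialgebraic geometry \cite{BCR}: quantifier elimination, semialgebraic choice, and the fact that a semialgebraic function of one variable is piecewise analytic with one-sided Puiseux expansions. We also use Puiseux's theorem with a parameter \cite{Paw}, in the following form.

\medskip\noindent{\bf (P)} {\it Let $f(\xi,y)$ be semialgebraic, defined for $\xi$ in an interval and $0<y<\eta(\xi)$. Delete a suitable finite set of values of $\xi$. On each remaining interval, for $y$ small locally uniformly in $\xi$, either $f=0$ or $f=y^e\tilde f(\xi,y^{1/m})$. Here $e\in\mathbb Q$, $m\in\mathbb N$, and $\tilde f$ is analytic near $\{y=0\}$, with semialgebraic Taylor coefficients in its second variable and $\tilde f(\xi,0)\neq0$.}

\medskip\noindent In particular, $|\partial_\xi f|\le C|f|$ for small $y$, locally uniformly in $\xi$ on these intervals.

\section{Problem statement}\label{sec:st}

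Let $\X=[x_-,x_+]$ with $x_-<x_+$, and let $l(t,x,u)$ be a polynomial of degree $r\ge1$ in $u$. Consider
\begin{equation}\label{eq:p}
\begin{split}
p^*:=&\inf_\gamma\ J(\gamma):=\int_a^b l(t,\gamma(t),\dot\gamma(t))\,dt\\
&\text{s.t. }\gamma\in W^{1,r}([a,b];\X),\quad\gamma(a)=x_a,\quad\gamma(b)=x_b .
\end{split}
\end{equation}
We leave out Lagrangians independent of $u$, for which $p^*=\int_a^b\min_x l\,dt$.

\begin{assumption}\label{ass}
The polynomial $l$ is bounded below on $[a,b]\times\X\times\R$.
\end{assumption}

\begin{remark}
Assumption \ref{ass} includes the nonnegative coercive Lagrangians given in \cite{SHKK} as a sufficient condition for the $L^r$ bound. It does not include every problem satisfying that bound, since some of these have a Lagrangian that is unbounded below.
\end{remark}

After adding a constant, we assume $l\ge1$. Then $r$ is even, and the coefficient $\Delta(t,x)$ of $u^r$ is nonnegative on the rectangle $[a,b]\times\X$. From $l\ge\max\{1,\Delta u^r-C(1+|u|^{r-1})\}$ we get
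\begin{equation}\label{eq:coer}
\Delta|u|\le Cl,\qquad l\asymp1+|u|^r\ \text{ over compact sets on which }\Delta>0 .
\end{equation}

A \emph{curve} is a Lipschitz function from a compact subinterval of $[a,b]$ to $\X$. Its \emph{cost} $J$ is the integral of $l$ along it. Since $J$ is continuous on $W^{1,r}$, the value $p^*$ is also the infimum over polygonal curves that are constant near any given finite set of times.

We write $Dw\le\Lambda$ if $w(t',\gamma(t'))-w(t,\gamma(t))\le\int_t^{t'}\Lambda(\cdot,\gamma,\dot\gamma)$ for all $t<t'$ and all polygonal curves $\gamma$ in the domain of $w$. This property is local, and it is preserved by maxima and minima. If $w$ is continuous, it extends to all curves. If $w$ is locally Lipschitz, it means $w_t+uw_x\le\Lambda$ for all $u$ and almost all $(t,x)$. In these statements $\Lambda$ is continuous.

\section{Linear formulation using lifting variables}\label{sec:lp}

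\begin{definition}[Lifting]
A lifting consists of times $a=t_0<\dots<t_N=b$ and, on each strip $(t_{i-1},t_i)\times\X$, a bounded, locally Lipschitz, semialgebraic map $Y^i$ into $\R^n$ whose components satisfy $DY^i_j\le l$.
\end{definition}

The limits $Y^i(t_{i-1}^+,x)$ and $Y^i(t_i^-,x)$ exist for each $x$, by semialgebraicity. So does the right derivative $\dot Y^i(t,x,u)$ of $h\mapsto Y^i(t+h,x+hu)$ at $0$, whenever this segment initially stays in the strip. Put
\[
\rho:=l+\sum_{j=1}^n(l-\dot Y^i_j),\qquad z_0:=\frac l\rho,\qquad z_j:=\frac{l-\dot Y^i_j}\rho .
\]
The vector $z=(z_0,\dots,z_n)$ lies in the unit simplex. It plays the role of the homogenized control. Define the compact semialgebraic sets
\[
\Omega_i:=\overline{\{(Y^i(t,x),z(t,x,u))\}},\qquad
\Gamma_i:=\overline{\{(Y^i(t_i^-,x),Y^{i+1}(t_i^+,x)):x\in\X\}},
\]
for $1\le i\le N$ and $1\le i<N$ respectively. Their coordinates are $(\y,z)$ and $(\y,\y')$. Let $\y_a:=Y^1(a^+,x_a)$, $\y_b:=Y^N(b^-,x_b)$ and
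\[
\cL v:=\sum_{j=1}^n(z_0-z_j)\frac{\partial v}{\partial\y_j}.
\]
The derivative of $v(Y^i)$ along a segment is $\rho\,\cL v$. This leads to the LP with polynomial data
\begin{equation}\label{eq:lp}
\begin{split}
p^*_{\rm m}:=&\inf_{\nu_i\in\mathcal M_+(\Omega_i),\ \pi_i\in\mathcal M_+(\Gamma_i)}\ \sum_{i=1}^N\int z_0\,d\nu_i\\
&\text{s.t. }\int\cL v\,d\nu_i=\int v(\y)\,d\pi_i-\int v(\y')\,d\pi_{i-1}\quad(v\in\R[\y],\ 1\le i\le N),
\end{split}
\end{equation}
where $\pi_0$ and $\pi_N$ are the Dirac measures at $\y'=\y_a$ and $\y=\y_b$. Its dual, over polynomials $v_1,\dots,v_N$, is
\begin{equation}\label{eq:dual}
\begin{split}
&\sup\ v_N(\y_b)-v_1(\y_a)\\
&\text{s.t. }z_0-\cL v_i\ge0\text{ on }\Omega_i,\qquad v_i(\y)-v_{i+1}(\y')\ge0\text{ on }\Gamma_i .
\end{split}
\end{equation}

Each $\Omega_i$ and $\Gamma_i$ is a finite union of basic closed semialgebraic sets \cite[Theorem 2.7.2]{BCR}. Fix such descriptions, with a redundant ball constraint in each piece. Let $p^{\rm mom}_d$ be the value of the order $d$ moment relaxation of \eqref{eq:lp}, with one measure per piece. Let $p^{\rm sos}_d$ be the value of its dual, in which the inequalities of \eqref{eq:dual} are certified on each piece by the truncated quadratic module.

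\begin{proposition}\label{prop:weak}
For every lifting, $p^{\rm sos}_d\le p^{\rm mom}_d\le p^*_{\rm m}\le p^*$.
\end{proposition}

\begin{proof}
The first two inequalities are weak duality and relaxation. For the third, take an admissible polygonal curve $\gamma$ that is constant near each $t_i$. Along it $\rho=(n+1)l-\frac d{dt}\sum_jY^i_j$, so $\rho\ge0$ is integrable. Let $\nu_i$ be the image of $\rho\,dt$ under $t\mapsto(Y^i,z)$. Let $\pi_i$ be the Dirac measure at the point of $\Gamma_i$ given by $x=\gamma(t_i)$. These measures are feasible, with objective value $J(\gamma)$.
\end{proof}

\section{Critical times and the value function}\label{sec:val}

Choose times $t_i$ such that, in each strip, the set $\{\Delta=0\}\cup\{x=x_\pm\}$ is a disjoint union of finitely many graphs of analytic semialgebraic functions on $(t_{i-1},t_i)$. We call these graphs \emph{branches}. Near a branch $\phi$ we use
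\begin{equation}\label{eq:F}
y:=x-\phi(t),\qquad F(t,y,u):=l(t,\phi(t)+y,\dot\phi(t)+u).
\end{equation}
Only the sides of a branch or of a line $t=t_i$ that lie in the rectangle are considered. For small $y\ne0$, let $\ell(t,y)$ be the value at $u=0$ of the convex envelope of $F(t,y,\cdot)$. Let $p(t,y)$ be a semialgebraic choice of subgradient there. Then
\begin{equation}\label{eq:ell}
F\ge\ell+pu,\qquad1\le\ell\le F(t,y,0),\qquad|p|\le\max F(t,y,\pm1).
\end{equation}

\begin{lemma}\label{lem:gen}
Let $F(\xi,y,u)$ be either \eqref{eq:F} with $\xi=t$, or $l(t_i+y,\xi,u)$. For all but finitely many $\xi_0$ there are $C$ and a neighbourhood of $(\xi_0,0)$ in which, for all $u$,
\begin{equation}\label{eq:gen}
|F_\xi|\le C(F+|uF_u|).
\end{equation}
\end{lemma}

\begin{proof}
Consider one side, say $y>0$. For all but finitely many $\xi$ and small $y$, the coefficient of $u^r$ is positive, so $|F_\xi|/(F+|uF_u|)$ is bounded in $u$. Choose a semialgebraic $U(\xi,y)$ at which this ratio is at least half its supremum, and put $f:=F(\xi,y,U)$. By (P), near all but finitely many points $(\xi_0,0)$ we have $|U_\xi|\le C|U|$ and $|f_\xi|\le Cf$. At $u=U$ this gives $|F_\xi|=|f_\xi-F_uU_\xi|\le C(F+|UF_u|)$, which bounds the supremum. The inequality extends to $y=0$ by continuity.
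\end{proof}

We add to the $t_i$ the exceptional times of Lemma \ref{lem:gen}, and those of (P) for $\Delta$, $\ell$ and $p$, on each side of each branch. The resulting \emph{critical times} are now fixed. Let $E\subset\X$ be the finite set consisting of $x_\pm$ and the exceptional points of Lemma \ref{lem:gen} on all the lines $t=t_i$.

\begin{lemma}\label{lem:shift}
Suppose that \eqref{eq:gen} holds in a compact box, and let $h>0$ satisfy $4Ch\le1$. Let $0<s\le1/2$. Let $\Phi$ be an increasing affine change of the coordinate $\xi$ that multiplies velocities by a factor $\mu\in[1-s,e^{-s/2}]$. Let $\gamma$ be polygonal in the coordinates $(\xi,y)$. Suppose that $\gamma$ and $\Phi(\gamma)$ lie in the box and that $\Phi$ moves the points of $\gamma$ by at most $2hs$. Then the endpoints of $\Phi(\gamma)$ can be joined at cost at most $(1+Ks)J(\gamma)$, with $K$ independent of $s$ and $\gamma$.
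\end{lemma}

\begin{proof}
Fix $\xi,y,u$ and a sign, and put $m(\delta):=\min_{|\sigma|\le C\delta}F(\xi\pm\delta,y,e^\sigma u)$. This function is Lipschitz. Its upper right derivative is at most the value of $|F_\xi|-C|uF_u|$ at a minimizer, hence at most $Cm$. So $m(\delta)\le e^{C\delta}m(0)$. Since $C\delta\le s/2$ for $\delta\le2hs$, there is $\lambda\in[e^{-s/2},e^{s/2}]$ with
\[
F(\Phi(\xi),y,\lambda u)\le e^{s/2}F(\xi,y,u).
\]
The mean velocity $\mu u$ is obtained by moving with velocity $\lambda u$ during a fraction $\mu/\lambda\in[1-2s,1]$ of the time, and resting otherwise. Resting has a bounded cost per unit time, $F\ge1$, and $\Phi$ multiplies durations by $1$ or $1/\mu$. Applying this on a fine partition of each segment gives the claim.
\end{proof}

We also need an elementary fact about chords. Let $\gamma$ be continuous on an interval of length $h$, with oscillation at most $L$, and let $0<\delta\le h/2$. Then
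\begin{equation}\label{eq:chord}
|\gamma(t'+\delta)-\gamma(t')|\le2L\delta/h\quad\text{for some }t'.
\end{equation}
Indeed, the increment either vanishes somewhere or has constant sign. In the second case, sum it over $\lfloor h/\delta\rfloor$ consecutive steps.

For $M>0$ and any $f:\X\to[0,M]$, define the truncated value function
\begin{equation}\label{eq:V}
V(t,x):=\min\Big\{M,\ \inf_\gamma\big[f(\gamma(a))+J(\gamma)\big]\Big\},
\end{equation}
where $\gamma$ ranges over curves on $[a,t]$ ending at $x$. Then $V(a,\cdot)=f$, and $DV\le l$ on the closed rectangle. We call a function on $\X$ \emph{regular} if it is continuous outside $E$ and has one-sided limits everywhere.

\begin{proposition}\label{prop:reg}
The function $V$ is continuous in each strip, and $V(t_i,\cdot)$ is regular for $i\ge1$.
\end{proposition}

\begin{proof}
Perturbing the last segment of a polygonal curve shows that $V$ is upper semicontinuous for $t>a$. In each step below, the time under consideration is moved to $0$. We take curves $\gamma_k$ whose endpoints converge to $(0,x_0)$ and whose total costs, including $f$, tend to some $\lambda<M$.

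\emph{Step 1: lower semicontinuity in a strip.} Use \eqref{eq:F}, where $\phi$ is the branch through $(0,x_0)$, or the constant $x_0$ if there is none. By Lemma \ref{lem:gen} or \eqref{eq:coer}, inequality \eqref{eq:gen} holds in a box $|t|\le3h$, $|y|\le2\eta$, in which $\Delta>0$ for $y\neq0$. Shrink $h$ so that $4Ch\le1$ and so that crossing $\eta\le|y|\le2\eta$ within time $2h$ costs more than $M$. This is possible by \eqref{eq:coer}, since $r\ge2$. For large $k$, the curve $\gamma_k$ then stays in the box after time $-h$. We may take it polygonal there in the coordinates $(t,y)$.

Let $(\tau_k,y_k)\neq(0,0)$ be its endpoint. Put $s:=(|\tau_k|+|y_k|)^{1/2}$ and $\Phi(t):=t-s(h-t)$. Apply \eqref{eq:chord} on $[-h,-h/2]$ with $\delta=3hs$. Follow $\gamma_k$ until $t'$, and go straight to $(\Phi(t'+\delta),\gamma_k(t'+\delta))$. Continue to $(\Phi(\tau_k),y_k)$ by Lemma \ref{lem:shift}, and go straight to $(0,0)$. The two straight pieces have duration $\asymp s$ and slopes bounded independently of $k$. Hence $V(0,x_0)\le\lambda$.

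\emph{Step 2: lower semicontinuity on a critical line at $x_0\notin E$.} By symmetry, let the polygonal curve $\gamma_k$ end at $(0,x_k)$ with $x_k<x_0$. Take a box $[-h,0]\times[x_0-h,x_0+h]$ in which \eqref{eq:gen} holds with $\xi=x$ and $4Ch\le1$. Put $\Phi_k(x):=x+s_k(x_0+h-x)$, where $s_k\to0$ is determined by $\Phi_k(x_k)=x_0$. Let $[-h_k,0]$ be the largest final interval on which $\gamma_k$ is in the box.

Suppose that $h_k$ is bounded below along a subsequence. By \eqref{eq:chord} with $\delta=s_k$, we can pass from $\gamma_k$ to $\Phi_k(\gamma_k)$ at cost $O(s_k)$. Lemma \ref{lem:shift} then gives $V(0,x_0)\le\lambda$.

Otherwise $h_k\to0$. Along a subsequence, $\gamma_k(-h_k)=\bar x\in\{x_0\pm h\}$ is fixed, and the total cost $A_k$ up to time $-h_k$ converges to some $A$. For $k$ much larger than $j$, follow $\gamma_j$ until $-h_j$, go straight to $(-h_k,\Phi_k(\bar x))$, and continue by Lemma \ref{lem:shift}. Letting $k\to\infty$ gives $V(0,x_0)\le A_j+O(h_j)+\lambda-A$. Now let $j\to\infty$.

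\emph{Step 3: one-sided limits.} Let $\lambda=\liminf_{x\downarrow x_0}V(0,x)$. If $\lambda=M$, the limit exists. Otherwise take $\gamma_k$ ending at $(0,x_k)$ with $x_k\downarrow x_0$, and fix a small $h>0$.

Suppose that $\gamma_k(-h)\ge x_0+h$ for infinitely many $k$. Then every level $x\in(x_0,x_0+h)$ is met during $[-h,0]$ by infinitely many $\gamma_k$. Resting at that level gives $V(0,x)\le\lambda+Kh$.

Otherwise, fix a large $k$ with $\gamma_k(-h)<x_0+h$. For $x\in(x_0,x_k)$, the segment from $(-h,x_0+h)$ to $(0,x)$ meets $\gamma_k$ and has slope at most $1$ in absolute value. Again $V(0,x)\le\lambda+Kh$.

Since $K$ does not depend on $h$, the right limit exists. The left limit is symmetric.
\end{proof}

\section{Lifting between critical times}\label{sec:strip}

\begin{proposition}\label{prop:strip}
On each strip there are three bounded, locally Lipschitz, semialgebraic functions $Y_1=t$, $Y_2$, $Y_3$, with $DY_j\le l$, that have the following property. Let $V$ be continuous on the strip with $DV\le l$, let $I\subset(t_{i-1},t_i)$ be a compact interval, and let $\eps>0$. Then there is $\Psi\in C^1(\R^3)$ such that $w=\Psi(Y_1,Y_2,Y_3)$ satisfies $|w-V|\le\eps$ and $Dw\le(1+\eps)l$ on $I\times\X$.
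\end{proposition}

\begin{proof}
\emph{Step 1: the variables.} Let $Y_2:=c\int_{x_-}^x\Delta(t,x')\,dx'$. By \eqref{eq:coer}, $DY_2\le l$ for small $c>0$.

On each side of a branch, the Puiseux expansion of $p$ has nonnegative exponents by \eqref{eq:ell}. Truncate it to a finite sum $\hat p$ with $|p-\hat p|\le C|y|\Delta$ for small $y$, locally uniformly in $t$. Put $P:=\int_0^y\hat p\,dy$. In the coordinates $(t,y)$ we have $P_t=O(|y|)$. By \eqref{eq:coer} and \eqref{eq:ell}, near the branch and locally uniformly in $t$,
\begin{equation}\label{eq:P}
P_t+uP_y\le(1+O(|y|))F-\ell(t,y).
\end{equation}
Using $C^1$ semialgebraic cutoffs, combine these functions into one semialgebraic function $P$ on the strip. It is locally Lipschitz, zero on the branches and $C^1$ elsewhere.

By \eqref{eq:P} and \eqref{eq:coer}, we have $|P|\le C(t)$ and $DP\le C(t)l$ with $C(t)$ locally bounded. The best such $C(t)$ is semialgebraic, so it grows at most like a power at the ends of the interval. We can therefore take $Y_3:=c\,[(t-t_{i-1})(t_i-t)]^kP$ with $k$ large and $c>0$ small.

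\emph{Step 2: modification near a branch $\phi$.} We work on a compact interval slightly larger than $I$. Fix a small $y\ne0$. The value $\ell(t,y)$ is attained by mixing two velocities with mean zero, and these are bounded in $t$ by \eqref{eq:coer}. Rapid alternation between them gives
\[
V(t',\phi(t')+y)-V(t,\phi(t)+y)\le\int_t^{t'}\ell(\tau,y)\,d\tau .
\]
By (P), $\ell(\cdot,y)$ converges uniformly as $y\to0^\pm$. Let $\bar\ell$ be the minimum of the limits on the available sides. It is continuous, and the distributional derivative of $V(t,\phi(t))$ is at most $\bar\ell$. For every $\delta>0$, mollification gives a smooth $h$ with
\[
|h(t)-V(t,\phi(t))|<\delta,\qquad h'\le\bar\ell+\eps .
\]
By \eqref{eq:P} there is $\eta>0$, \emph{independent of $\delta$}, such that $D(h+P)\le(1+2\eps)l$ for $|y|\le\eta$. We take these neighbourhoods of the branches disjoint.

Let $\zeta(y)\in[0,1]$ be smooth, equal to $1$ near $0$ and supported in $|y|<\eta$. By \eqref{eq:coer}, $D(\pm\zeta)\le Cl$. Choose $\delta\le\min\{\eps,\eps/C\}$, and replace $V$ near the branch by
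\[
\med(V-\delta\zeta,\ h+P,\ V+\delta\zeta).
\]
Doing so for every branch gives a continuous $w_1$ with $|w_1-V|\le\eps$ and $Dw_1\le(1+2\eps)l$. It equals $h+P$ in a neighbourhood of each branch.

\emph{Step 3: smoothing.} Let $\zeta_1\in[0,1]$ be smooth, equal to $1$ near the branches and supported inside the neighbourhoods just found. Let $w_2$ be a mollification of $w_1$. On the support of $1-\zeta_1$ we have $|l_t|+|l_x|\le Cl$. So for a fine mollification, $Dw_2\le(1+3\eps)l$ there, and $w_2-w_1$ is as small as we wish. As $D(\pm\zeta_1)\le Cl$, the function $w:=\zeta_1w_1+(1-\zeta_1)w_2$ can be made to satisfy $|w-V|\le2\eps$ and $Dw\le(1+4\eps)l$.

The function $w-P$ is $C^1$, and near each branch it depends only on $t$. The map $(t,Y_2)$ is a homeomorphism of $I\times\X$ onto its image, and a local diffeomorphism away from the branches. By a partition of unity, $w-P$ is a $C^1$ function of $(t,Y_2)$. On $I\times\X$, $P$ is a $C^1$ function of $(t,Y_3)$. It remains to rename $\eps$.
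\end{proof}

\section{Lifting near a critical time}\label{sec:crit}

Move a critical time to $0$ and consider the strip to its right. We study the cost of moving upwards at small times. Downward motion is treated by the reflection $x\mapsto-x$. Define
\[
G(t,x,q):=\inf_{u>q}\frac{l(t,x,u)}{u-q}.
\]
This function is semialgebraic and nondecreasing in $q$, and $0\le G\le l(t,x,q+1)$.

There is a nonzero polynomial $\Pi(t,x,q)$, divisible by $x-e$ for all $e\in E$, such that on each connected component of $\{\Pi\ne0\}$ over the strip,
\begin{equation}\label{eq:mono}
G\asymp|\Pi_1/\Pi_2|^{1/m}\quad\text{for some divisors $\Pi_1,\Pi_2$ of $\Pi$ and some $m\ge1$.}
\end{equation}
To see this, take a polynomial relation $\sum_jA_jG^j=0$, listing only nonzero $A_j$. Where $\Delta\prod_jA_j\ne0$ we have $G>0$, and the two terms of largest modulus are comparable. Partition the domain according to the indices of these two terms. Multiply $\Delta\prod_jA_j\prod_e(x-e)$ by a nonzero polynomial vanishing on the boundaries of the parts.

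\subsection{A finite tree of scales}

A \emph{node} is a pair $(\phi,\alpha)$, where $\alpha\ge0$ is rational and $\phi$ is a finite sum of terms $ct^\omega$ with $c$ real and $\omega\in[0,\alpha)$ rational. Its coordinate is $y:=(x-\phi(t))/t^\alpha$. For $\theta>0$ put
\begin{equation}\label{eq:g}
\begin{split}
g(t,y,\theta)&:=t^\alpha G\big(t,\phi+t^\alpha y,\dot\phi+t^{\alpha-1}(\alpha y+\theta)\big)=\inf_{t\dot y>\theta}\frac{l}{\dot y-\theta/t},\\
g(y)&:=\lim_{\theta\downarrow0}\lim_{t\downarrow0}g(t,y,\theta)\in[0,\infty].
\end{split}
\end{equation}
Here $\dot y$ is the derivative of $y$ along the velocity $u$. The limits exist by semialgebraicity and monotonicity in $\theta$. One should think of $g(y)\,dy$ as the cost of moving upwards at the scale of the node.

Expand in homogeneous parts with respect to $(y,\eta)$:
\[
\Pi(t,\phi+y,\dot\phi+\eta/t)=\sum_dt^{a_d}\big(Q_d(y,\eta)+o(1)\big).
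\]
The sum is over the degrees that occur, $Q_d\neq0$ is homogeneous of degree $d$, and $o(1)$ is a form of degree $d$ whose coefficients tend to $0$ with $t$. Let $\Lambda_{\phi,\omega}$ be the sum of the $Q_d$ for which $a_d+d\omega$ is minimal. It is the leading coefficient, as $t\downarrow0$, of $\Pi(t,\phi+t^\omega y,\dot\phi+t^{\omega-1}\eta)$. The same construction applies to any nonzero polynomial, and it is multiplicative.

We build a tree with root $(0,0)$. A node with $\alpha=r+1$ is a leaf. At any other node, write
\[
\Lambda_{\phi,\alpha}(y,\alpha y+\theta)=\theta^k\big(\lambda(y)+O(\theta)\big),\qquad\lambda\not\equiv0,
\]
and \emph{mark} the real roots of $\lambda$. For each marked point $c$, put $\phi':=\phi+ct^\alpha$. Then
\[
\Lambda_{\phi',\alpha}(y,\eta)=\Lambda_{\phi,\alpha}(y+c,\eta+\alpha c).
\]
For $\omega$ slightly larger than $\alpha$, the polynomial $\Lambda_{\phi',\omega}$ is the lowest homogeneous part $Q$ of this polynomial. Let $\beta$ be the first $\omega\in(\alpha,r+1)$ with $\Lambda_{\phi',\omega}\neq Q$, or $\beta=r+1$ if there is none. The node $(\phi',\beta)$ is the child attached to $c$.

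\begin{lemma}
The tree is finite, and $(e,r+1)$ is a leaf for every $e\in E$.
\end{lemma}

\begin{proof}
Each node has finitely many children, so it suffices to exclude an infinite path. On such a path, each child has $\Lambda_{\phi',\beta}=Q+R$ with $R\ne0$ of degree less than $\deg Q$. Hence the degree of $\Lambda$ does not increase along the path, and it is eventually a constant $d$.

From then on, $\Lambda_{\phi,\alpha}=Q(y-c,\eta-\alpha c)$, where $Q$ is also the top part of $\Lambda_{\phi,\alpha}$. Since $\Lambda_{\phi,\alpha}\ne Q$, the form $Q$ is not invariant under this translation. So the part of degree $d-1$, which is $-c(\partial_y+\alpha\partial_\eta)Q$, is nonzero. Therefore $\alpha=a_{d-1}-a_d$. This number lies in $\frac1m\mathbb Z$, where $m$ is a common denominator of the exponents of $\phi$. All later exponents then lie in the same lattice. They increase strictly and stay below $r+1$, which is impossible.

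The factor $x-e$ of $\Pi$ makes $e$ a marked point of the root. It also makes $0$ a marked point of each later node $(e,\alpha)$ that is not a leaf. This proves the second claim.
\end{proof}

Each edge from $(\phi,\alpha)$ to $(\phi',\beta)$ has two \emph{sides}, $\sigma=\pm1$. They consist of the points $x=\phi'+\sigma s$, $s>0$, at which $s/t^\alpha$ and $t^\beta/s$ are both small. There the term of degree $d=\deg Q$ dominates the expansion of $\Pi$:
\[
\Pi(t,\phi'+\sigma s,\dot\phi'+\sigma ks/t)=t^{a_d}(\sigma s)^d\big(Q(1,k)+o(1)\big),
\]
locally uniformly in $k\in\R$. Divisors of $\Pi$ have expansions of the same form, since factors of a homogeneous polynomial are homogeneous. As $x-x_\pm$ divides $\Pi$, each side lies either inside or outside the strip. We ignore those outside. On the others, \eqref{eq:mono} gives, for $Q(1,k)\ne0$,
\begin{equation}\label{eq:side}
s\,G(t,\phi'+\sigma s,\dot\phi'+\sigma ks/t)\asymp t^{A}s^{B}.
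\end{equation}
The constants and the required smallness may depend on $k$. By connectedness, the rational pair $(A,B)$ depends only on the side and on the component of $\{k:Q(1,k)\ne0\}$ containing $k$.

Whenever one of these finitely many functions $\omega\mapsto A+B\omega$ changes sign at some $\omega\in(\alpha,\beta)$, we insert the node $(\phi',\omega)$ into the edge, with the single marked point $0$. Its polynomial $\lambda$ is a monomial, so it has no other root. After these insertions, \emph{each $A+B\omega$ has constant sign in the interior of its edge}.

The \emph{cells} of a node are the components of the complement of its marked points in the $y$-line. A leaf has the single cell $\R$. A point $y$ of a cell defines an \emph{arc} $x=\phi(t)+t^\alpha y$. We keep the cells whose arcs lie in $\X$ for small $t$, cutting those of the leaves $(x_\pm,r+1)$ to closed half-lines.

The cells are linearly ordered by the heights of their arcs. Two consecutive cells are separated by one side of one edge. If $\sigma=-1$, the lower cell belongs to the parent and ends at $c$, and the upper cell belongs to the child and starts at $-\infty$. If $\sigma=1$, the lower cell belongs to the child and ends at $+\infty$, and the upper cell belongs to the parent and starts at $c$.

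On each cell the following alternative holds.

\medskip\noindent{\bf (A)} {\it Either $g\equiv\infty$, or for every compact interval $I$ in the cell, $g(t,y,\theta)$ is bounded for $y\in I$ and all small $t,\theta$.}

\medskip\noindent At a leaf, $g(t,y,\theta)\le t^{r+1}l(t,x,q+1)=O(t)$, because $q=O(1/t)$. At any other node, $\Lambda_{\phi,\alpha}(y,\alpha y+\theta)\ne0$ for $y\in I$ and small $\theta>0$. By \eqref{eq:mono}, $g(t,y,\theta)\asymp t^A$ as $t\downarrow0$, uniformly for such $(y,\theta)$ in compact connected sets. The exponent $A$ is therefore the same throughout the cell. The two cases of (A) are $A<0$ and $A\ge0$, by monotonicity in $\theta$.

\subsection{Crossing the cells}

We say that a point is \emph{reached from} an arc if it is the endpoint of a polygonal curve that starts on the arc at a positive time. A point of the arc is reached at cost zero.

\begin{lemma}\label{lem:cross}
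Let $\eps>0$.
\begin{enumerate}
\item[(i)] Let $g$ be finite on a cell containing $[y_1,y_2]$. At all sufficiently small times, every point with $y\in[y_1,y_2]$ is reached from the arc $y_1$ at cost at most $\int_{y_1}^yg+\eps$.
\item[(ii)] Let $\Cl<\Cl'$ be consecutive cells, with $g$ integrable near the upper end of $\Cl$. Then $g$ is finite on $\Cl'$. Moreover, take $y_1\in\Cl$ close enough to the upper end and $y_2\in\Cl'$ close enough to the lower end. At all sufficiently small times, every point between these two arcs is reached from the arc $y_1$ at cost at most $\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following construction three times. Let $y$ be a coordinate increasing in $x$, and let $\theta(y)$ and $\bar g(y)$ be continuous and positive. Suppose that at each point of a closed region in $\{t>0\}$ some velocity satisfies
\begin{equation}\label{eq:back}
t\dot y>\theta(y),\qquad l<\bar g(y)\dot y .
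\end{equation}
These conditions are open. So we can build a polygonal curve backwards in time that satisfies \eqref{eq:back} as long as it is in the region, with steps bounded below on compact sets. Both $t$ and $y$ decrease backwards along it, and its cost is at most $\int\bar g\,dy$. By \eqref{eq:g}, a velocity as in \eqref{eq:back} exists wherever $g(t,y,\theta(y))<\bar g(y)$.

(i) The functions $\sup_{t\le\tau}g(t,\cdot,\theta)$ are semialgebraic and at least $g$. By (A) and dominated convergence, they tend to $g$ in $L^1([y_1,y_2])$ as $\tau\downarrow0$ and then $\theta\downarrow0$. Being bounded and piecewise continuous, one of them has a continuous strict majorant $\bar g$ with $\int(\bar g-g)\le\eps$. Apply the construction with this constant $\theta$. Since $t\dot y>\theta$, the curve meets the arc $y_1$ at a positive time.

(ii) \emph{Coordinates.} Let $\alpha,\alpha'$ be the exponents of the nodes of $\Cl,\Cl'$, let $y,y'$ be their coordinates, and put $\delta:=|\alpha-\alpha'|$. On the side between them, put
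\[
Z:=(s/t^\alpha)^\sigma,\qquad Z':=(s/t^{\alpha'})^\sigma=t^\delta Z .
\]
For $\sigma=1$ we have $Z=y$ and $Z'=y'-c$. For $\sigma=-1$ we have $Z=1/(c-y)$ and $Z'=-1/y'$. In both cases $Z$ increases to $\infty$ at the upper end of $\Cl$, and $Z'$ increases from $0$ at the lower end of $\Cl'$. Define
\[
H_k:=\inf\Big\{\frac{l}{\dot Z/Z+k/t}:\ t\dot Z/Z>-k\Big\}.
\]
This is the left side of \eqref{eq:side} with $\alpha-\sigma k$ in place of $k$. After renaming the exponents, we get for each small $k>0$
\begin{equation}\label{eq:H}
H_k\asymp t^AZ^B\quad\text{for $Z$ large and $Z'$ small.}
\end{equation}
Here $A,B$ do not depend on $k$, and $A-B\omega$ has constant sign for $0<\omega<\delta$.

\emph{Signs of the exponents.} The quantity $H_k$ is nonincreasing in $k\in\R$. Comparing it with $H_{k'}$ for $k'\uparrow0$ and using \eqref{eq:g}, we get for large $Z$
\[
\Big(\lim_{t\downarrow0}t^A\Big)Z^{B-1}\frac{dZ}{dy}\le Cg(y).
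\]
Since $g$ is integrable, either $A>0$, or $A=0$ and $B<0$. So $A-B\omega>0$ for small $\omega>0$, and hence for all $\omega\in(0,\delta)$. In particular $A-B\delta\ge0$.

Now $\dot Z/Z+k/t=\dot Z'/Z'-(\delta-k)/t$. Thus for fixed $y'$, $H_k$ is a constant multiple of $g(t,y',\theta)$ for some $\theta>0$. Near the lower end of $\Cl'$ it is comparable to $t^{A-B\delta}Z'^B$, which is bounded as $t\downarrow0$. So $g$ is finite there, and by (A) it is finite on $\Cl'$.

\emph{The lower part.} Put $\bar g(y):=g(y)+1/(1+y^2)$ on $\Cl$. Choose semialgebraic $\theta(y),\tau(y)>0$ such that $g(t,y,\theta(y))<\bar g(y)$ for $t\le\tau(y)$. Near the upper end of $\Cl$, the functions $\theta$ and $\bar g$ are continuous, and $\tau(y)\ge Z^{-1/\omega_0}$ for some $\omega_0\in(0,\delta)$. The construction therefore applies in the region $\{y\ge y_1,\ Z\le t^{-\omega_0}\}$. Backwards in time, the inequality $Z\le t^{-\omega_0}$ is preserved. Since $\theta$ is bounded below on compact intervals, the curve meets the arc $y_1$ at a positive time. Its cost is at most $\int_{y_1}^{\sup\Cl}\bar g$, which is below $\eps/2$ for $y_1$ close to the end.

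\emph{The upper part.} Consider the region $\{Z\ge t^{-\omega_0},\ Z'\le Z_2\}$, where $Z_2<1$ corresponds to $y_2$. Fix $k\in(0,\omega_0)$ for which \eqref{eq:H} holds. In this region $Z=t^{-\omega}$ with $\omega_0\le\omega<\delta$. The affine function $A-B\omega$ is positive at $\omega_0$ and nonnegative at $\delta$. So it is at least $m(\delta-\omega)$ for some $m>0$, which means $t^AZ^B\le Z'^m$.

For small $t$ and $Z_2$, each point of the region therefore has a velocity with
\[
t\dot Z'>(\delta-k)Z',\qquad l<CZ'^{\,m-1}\dot Z' .
\]
Apply the construction with the coordinate $Z'$. Along the backward curve $Z'=O(t^{\delta-k})$, that is, $Z=O(t^{-k})$. As $k<\omega_0$, the curve meets $Z=t^{-\omega_0}$ at a positive time. Its cost is at most $CZ_2^m/m$, which is below $\eps/2$ for small $Z_2$. We then continue in the lower part.
\end{proof}

\subsection{The lifting variables and the barriers}

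\begin{lemma}\label{lem:var}
There are $\kappa\in(0,1)$, a finite set of points in each cell, and finitely many bounded, locally Lipschitz, semialgebraic functions $Y_j$ on the strip, with $DY_j\le l$ and including $-t^\kappa$, such that:
\begin{enumerate}
\item[(i)] $\liminf_{t\downarrow0}g(t,y,t^\kappa)\ge g(y)$ at every point of every cell;
\item[(ii)] if $\psi\in C^1(\R)$ and $\psi'$ has compact support in the part of a cell where $g>0$, away from the chosen points, then for small $t$ the function $\psi(y)$ is a $C^1$ function of the $Y_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau(y,\theta)$ be the supremum of the $\tau\le1$ such that $g(t,y,\theta)$ is defined and at least $\min\{g(y),1/\theta\}-\theta$ for $0<t<\tau$. This function is positive and semialgebraic. By (P), its exponents in $\theta$ take finitely many values. So there is one $m\ge2$ such that, for each $y$ in each cell, $\tau(y,\theta)>\theta^m$ for small $\theta$. Taking $\kappa=1/m$ and $\theta=t^\kappa$ proves (i).

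Delete finitely many points from each cell so that, on each remaining open interval $I$, either $g=0$ or $g>0$. In the second case we can also arrange that there are continuous semialgebraic functions $g_0,\tau_0:I\to(0,1]$ with
\[
g(t,y,t^\kappa)\ge g_0(y)\quad\text{for }t\le\tau_0(y).
\]
Near the ends of $I$, both functions are bounded below by a power of the distance to the end, or of $1/|y|$ at an infinite end. Hence there is an increasing semialgebraic $C^1$ diffeomorphism $\chi:I\to(0,1)$, sufficiently flat at the ends, with
\[
\chi'\le Cg_0,\qquad\min\{\chi,1-\chi\}\le C\tau_0 .
\]
Extend $\chi$ by $0$ and $1$, and put
\[
m(t):=\min\{Ct,1/2\},\qquad\tilde Y:=\med\big(m(t),\chi(y),1-m(t)\big).
\]
Where $m(t)<\chi(y)<1-m(t)$ we have $t\le\tau_0(y)$, so \eqref{eq:g} gives $\chi'\dot y\le C(l+t^{\kappa-1})$. Almost everywhere else, $\tilde Y$ has the gradient of $\pm m(t)$. Thus $Y:=(\tilde Y-K_1t^\kappa)/K_2$ satisfies $DY\le l$ for suitable $K_1,K_2>0$.

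We take these functions, one for each $I$ with $g>0$, together with $-t^\kappa$. If $\psi'$ has compact support in $I$, then $\psi\circ\chi^{-1}$ extends by constants to a $C^1$ function on $\R$. For small $t$ and all $x$, its value at $\tilde Y$ is $\psi(y)$. Summing over the intervals gives (ii).
\end{proof}

\begin{proposition}[Barriers]\label{prop:bar}
Let $x_0<x_1$ be points of $\X$, or let $x_0=x_1\in E$. Let $M,\eps>0$. There is a $C^1$ function $\mathcal B$ of the variables of Lemma \ref{lem:var} such that, for all sufficiently small $t$:
\begin{enumerate}
\item[(i)] $\mathcal B\ge0$, $\mathcal B=0$ for $x\le x_0$, and $D\mathcal B\le l+Ct^{\kappa-1}$;
\item[(ii)] for every $x\ge x_1$, either $\mathcal B(t,x)\ge M$, or $(t,x)$ is reached from the line $x=x_1$ at cost at most $\mathcal B(t,x)+\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $x_0<x_1$, we may shrink $[x_0,x_1]$ so that it lies in a cell of the root. Indeed, a curve that starts at a lower level and ends above the original $x_1$ must meet that level. If $g\equiv\infty$ on this cell, we use the single interval $I_1:=[x_0,x_1]$. Otherwise we start at the point $y=x_1$ of this cell. If $x_0=x_1\in E$, we start at the point $y=0$ of the leaf $(x_0,r+1)$.

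From the starting point, go upwards through the cells. Stop at the first cell where $g$ is not integrable near the upper end, or else at the line $x=x_+$. By Lemma \ref{lem:cross}(ii), $g$ is finite on each of the cells visited. Choose compact intervals $I_1,\dots,I_k$ in them such that:
\begin{itemize}
\item $I_1$ begins at the starting point;
\item each gap between consecutive intervals is crossed at cost at most $\eps'$, in the sense of Lemma \ref{lem:cross}(ii);
\item either $\int_{I_k}g>M+1$, or $I_k$ ends at the line $x=x_+$.
\end{itemize}

By Lemma \ref{lem:var}(i), the semialgebraic functions $\min\{g,\inf_{t\le\tau}g(t,\cdot,t^\kappa)\}$ increase to $g$ as $\tau\downarrow0$. By monotone convergence and piecewise continuity, there are functions $\psi_j$ as in Lemma \ref{lem:var}(ii), zero below $I_j$ and with $\psi_j'$ supported in $I_j$, such that for small $t$
\[
0\le\psi_j'(y)\le\min\{g(y),g(t,y,t^\kappa)\},\qquad\int_{I_j}(g-\psi_j')\le\eps' .
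\]
In the case $g\equiv\infty$ above, we replace the last condition by $\int\psi_1'\ge M$.

Put $\mathcal B:=\sum_j\psi_j(y_j)$, where $y_j$ is the coordinate of the $j$th cell. By \eqref{eq:g}, $\psi_j'\dot y_j\le l+\psi_j't^{\kappa-1}$. For small $t$ the regions $\{y_j\in I_j\}$ are disjoint and ordered, and (i) follows.

If $\eps'\le1$, then $\mathcal B\ge M$ at any point of the strip above the last region. From any other point with $x\ge x_1$, apply the two parts of Lemma \ref{lem:cross} alternately, backwards in time. Time decreases, so the smallness conditions remain valid. The resulting curve costs at most $\mathcal B(t,x)+3k\eps'$. The number $k$ does not depend on $\eps'$, and (ii) follows.
\end{proof}

\begin{proposition}\label{prop:layer}
Let $V$ take values in $[0,M]$ and satisfy $DV\le l$ on the closed strip. Suppose that $f:=V(0,\cdot)$ is regular, and let $\eps>0$. There is a $C^1$ function $w$ of the variables of Lemma \ref{lem:var} and of their counterparts for downward motion such that $w(0^+,x)\le f(x)+\eps$ for all $x$, and
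\[
Dw\le l,\qquad w\ge V-\eps\qquad\text{for all sufficiently small }t>0 .
\]
\end{proposition}

\begin{proof}
Between consecutive points $e<e'$ of $E$, the function $f$ is uniformly continuous on $(e,e')$. Subdivide $[e,e']$ into small intervals $[a_j,b_j]$. Enlarge each of them slightly, at exactly those ends that are not in $E$, to $[a_j',b_j']\subset[e,e']$. We can do this so that $|f-c_j|\le\eps$ on $(a_j',b_j')$ for some $c_j\ge0$. Add the singletons $a_j'=a_j=b_j=b_j'=e$ for $e\in E$, with $c_j=f(e)$. Using segments of slope at most $1$ in absolute value, we get
\begin{equation}\label{eq:box}
V(t,x)\le c_j+\eps+Kt\qquad\text{for }t>0,\ x\in[a_j',b_j'].
\end{equation}

Let $\mathcal B_j^+$ be the barrier for the pair $(b_j,b_j')$, and $\mathcal B_j^-$ the downward barrier for $(a_j,a_j')$. Put $w_j:=c_j+\mathcal B_j^++\mathcal B_j^-$. The two barriers are nonzero on opposite sides of $[a_j,b_j]$, so $Dw_j\le l+Ct^{\kappa-1}$. By \eqref{eq:box} and Proposition \ref{prop:bar}(ii), $V\le w_j+3\eps$ for all $x$ and all small $t$. Also, for each $x$ there is $j$ with $w_j(t,x)=c_j\le f(x)+\eps$ for small $t$.

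Now take
\[
w:=-\eta\log\sum_je^{-w_j/\eta}-(C/\kappa)\,t^\kappa
\]
with $\eta>0$ small. The first term lies in $[\min_jw_j-\eps,\min_jw_j]$, and its gradient is a convex combination of the gradients of the $w_j$. So $Dw\le l$, $w(0^+,\cdot)\le f+\eps$, and $w\ge V-5\eps$ for small $t$. It remains to rename $\eps$.
\end{proof}

The right end of a strip is treated by time reversal. If $Dw\le l$, then $-w(-t,x)$ satisfies the same inequality for the Lagrangian $l(-t,x,-u)$, and conversely. Applying Proposition \ref{prop:layer} to $M-V(-t,x)$ gives finitely many further variables. It also gives, when $V(t_i,\cdot)$ is regular, a $C^1$ function $w$ of them with
\begin{equation}\label{eq:right}
w(t_i^-,\cdot)\ge V(t_i,\cdot)-\eps,\qquad Dw\le l\ \text{ and }\ w\le V+\eps\ \text{ for $t<t_i$ close to $t_i$}.
\end{equation}

\section{Absence of relaxation gap}\label{sec:main}

On each strip, let $Y^i$ consist of the three variables of Proposition \ref{prop:strip} and those of Lemma \ref{lem:var}, for both directions of motion and both ends of the strip. Pad with zeros so that all $Y^i$ have the same dimension. This lifting is constructed from $l$ and the rectangle alone.

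\begin{theorem}[No relaxation gap and convergence]\label{thm:main}
Let $\X$ be a compact interval, and let $l$ be a polynomial of degree $r\ge1$ in $u$ that is bounded below on $[a,b]\times\X\times\R$, normalized so that $l\ge1$. For the lifting above and all $x_a,x_b\in\X$, the value $p^*$ of \eqref{eq:p} satisfies
\[
\lim_{d\to\infty}p^{\rm sos}_d=\lim_{d\to\infty}p^{\rm mom}_d=p^*_{\rm m}=p^* .
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:weak}, it suffices to show $\liminf_dp^{\rm sos}_d\ge p^*$.

Put $M:=p^*$. Let $W(x)$ be the minimum of $M$ and the infimal cost of going from $(a,x)$ to $(b,x_b)$. In reversed time, $W$ is the final value of \eqref{eq:V} for the initial cost equal to $0$ at $x_b$ and to $M$ elsewhere. So $W$ is regular by Proposition \ref{prop:reg}. Let $V$ be given by \eqref{eq:V} with $f:=M-W$. Then $V$ is continuous in each strip, every $V(t_i,\cdot)$ is regular, and
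\[
V(a,x_a)=0,\qquad V(b,x_b)=p^* .
\]

Fix $\eps>0$ and a strip. Let $w^+$ be given by Proposition \ref{prop:layer} near its left end, and $w^-$ by \eqref{eq:right} near its right end. Let $w^0$ be given by Proposition \ref{prop:strip} on a compact time interval that overlaps both end regions. On the respective overlaps,
\[
w^+\ge w^0-2\eps,\qquad w^0-2\eps\ge w^--4\eps .
\]
Pass from $w^+$ to $w^0-2\eps$, and then to $w^--4\eps$, using nondecreasing smooth cutoffs in $t$. The derivatives of the cutoffs contribute nonpositive terms. We obtain $\Psi_i\in C^1(\R^n)$ such that $w_i:=\Psi_i(Y^i)$ satisfies
\[
Dw_i\le(1+\eps)l,\quad w_i(t_{i-1}^+,\cdot)\le V(t_{i-1},\cdot)+\eps,\quad w_i(t_i^-,\cdot)\ge V(t_i,\cdot)-5\eps .
\]
Subtract $7i\eps$ from $\Psi_i$. Dividing the first inequality by $\rho$ and passing to closures, we get
\begin{gather*}
\cL\Psi_i\le(1+\eps)z_0\ \text{ on }\Omega_i,\qquad\Psi_i(\y)-\Psi_{i+1}(\y')\ge\eps\ \text{ on }\Gamma_i,\\
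\Psi_N(\y_b)-\Psi_1(\y_a)\ge p^*-7N\eps .
\end{gather*}

The function $S(\y):=\sum_j\y_j$ satisfies $\cL S=(n+1)z_0-1$ on the simplex. For small $\delta>0$, the functions
\[
\frac{\Psi_i+\delta S}{1+\eps+(n+1)\delta}
\]
therefore satisfy all the inequalities of \eqref{eq:dual} strictly. By compactness, so do polynomials close to them in $C^1$.

Putinar's theorem \cite{Putinar} states that a polynomial that is strictly positive on a basic closed semialgebraic set, described with a ball constraint, belongs to the associated quadratic module. Our polynomials are thus feasible for the SOS problem for all large $d$. Hence $\liminf_dp^{\rm sos}_d\ge(p^*-7N\eps)/(1+\eps)$. Since $N$ is fixed, the result follows as $\eps\downarrow0$.
\end{proof}

\begin{remark}
No constraint on the masses is imposed in \eqref{eq:lp}. Testing with $1$ shows that each $\pi_i$ is a probability measure. Testing with $S$ then gives $\nu_i(\Omega_i)\le(n+1)\int z_0\,d\nu_i+K$, so the objective itself controls the masses.
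\end{remark}

\begin{corollary}\label{cor:comp}
There is an algorithm that, given problem \eqref{eq:p} with real algebraic data satisfying Assumption \ref{ass} and a rational $\eps>0$, returns an interval of length at most $\eps$ containing $p^*$.
\end{corollary}

\begin{proof}
Polygonal curves with rational interior vertices give computable upper bounds with infimum $p^*$. Next, $\lambda<p^*$ holds if and only if there are finitely many strips, and bounded, locally Lipschitz, semialgebraic functions $w_i$ on them, with
\[
Dw_i\le l,\qquad w_i(t_i^-,\cdot)\ge w_{i+1}(t_i^+,\cdot),\qquad w_N(b^-,x_b)-w_1(a^+,x_a)>\lambda .
\]
Sufficiency follows by integrating along polygonal curves that are constant near the $t_i$. Necessity follows from Theorem \ref{thm:main}, with $w_i=v_i(Y^i)$. The normalization of $l$ only changes the $w_i$ by a multiple of $t$.

Fix $N$ and a bound on the number and degrees of the polynomials describing the graphs of the $w_i$. Write $Dw_i\le l$ with directional derivatives. The existence of such functions is then a first order sentence over the reals, which is decidable by quantifier elimination. Enumerating these sentences for rational $\lambda$ gives lower bounds with supremum $p^*$. Run both enumerations until the bounds are within $\eps$ of each other.
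\end{proof}

\section{Examples}\label{sec:ex}

In both examples $[a,b]=[0,1]$, $x_a=0$ and $x_b=1$. We omit the normalization of $l$, which amounts to adding $1$ to $l$ and $t$ to the variable $Y$.

\subsection{A degenerate weight}

Let $l=t^2u^4$ and $\X=[0,1]$. H\"older's inequality and $\int u=1$ give $J\ge1/27$, with equality only for $u=t^{-2/3}/3$. Truncating and renormalizing this control shows that $p^*=1/27$.

The set $\{u:\int u=1,\ \int u^4\le C\}$ is weakly compact in $L^4$ and does not contain $t^{-2/3}/3$. So the cost on this set is bounded away from $1/27$, and the hypothesis of \cite{SHKK} fails for every $C$. The LP of \cite{SHKK} also has a value above $p^*$ for every $C$. Indeed, mass at infinite velocity has nonnegative cost and does not enter its Liouville equation, and Jensen's inequality reduces the rest to the mean velocity at each time.

Without the bound, let $v\in C^1([0,1]^2)$ satisfy $v_t+uv_x\le t^2u^4$. Taking $u=0$ gives $v_t\le0$, and taking $t=0$ gives $v_x(0,\cdot)=0$. Hence $v(1,1)-v(0,0)\le0$.

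One lifting variable closes the gap:
\[
Y=\tfrac1{27}\min\{x^4/t,\,1\}.
\]
With $u=sx/(3t)$, the inequality $DY\le l$ reduces to $4s-3\le s^4$. The linear test function $v(\y)=\y$ is feasible, because $z_0-\cL v=z_1$. Its value is $Y(1,1)-Y(0^+,0)=1/27=p^*$.

\subsection{The Lavrentiev phenomenon}

Let $l=(t-x^3)^2u^6$ and $\X=[-1,1]$, as in \cite{Mania}. The absolutely continuous function $t^{1/3}$ has zero cost. So no test function that is $C^1$ on the closed rectangle certifies a positive bound. Theorem \ref{thm:main} nevertheless applies and gives convergence to the Lipschitz infimum.

At the scale $y=x/t^{1/2}$, formula \eqref{eq:g} gives $g(y)=6(3/5)^5y^5$ for $y>0$. This suggests the variable
\[
Y=\tfrac14\big(\tfrac35\big)^5\min\{x^6/t^3,\,\tfrac14\}.
\]
Where $x^6\le t^3/4$ we have $|x|^3\le t/2$, and hence $l\ge t^2u^6/4$. With $u=3sx/(5t)$, the inequality $DY\le t^2u^6/4$ there reduces to $6s-5\le s^6$. Elsewhere $Y$ is constant. The linear test function already certifies
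\[
p^*\ge Y(1,1)-Y(0^+,0)=\frac{243}{50000}.
\]
We do not claim that this first bound is sharp.

\section{Conclusion}

For scalar problems on a compact interval with a polynomial Lagrangian bounded below, the moment-SOS hierarchy converges to the $W^{1,r}$ infimum after a finite semialgebraic lifting. This holds without coercivity, without a bound on minimizing sequences, and in the presence of a Lavrentiev gap.

The proof uses the order of the real line throughout, and it makes no claim about vector states. It gives neither a convergence rate nor a bound on the size of the lifting. Such bounds, and an extension to all Lagrangians with a finite infimum, are left open here.

\begin{thebibliography}{99}\small
\bibitem{ASC} G. Alberti, F. Serra Cassano. Non-occurrence of gap for one-dimensional autonomous functionals. In \emph{Calculus of variations, homogenization and continuum mechanics}, World Scientific, 1994, 1--17.
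\bibitem{BM} J. M. Ball, V. J. Mizel. One-dimensional variational problems whose minimizers do not satisfy the Euler-Lagrange equation. \emph{Arch. Rational Mech. Anal.} 90 (1985), 325--388.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BuM} G. Buttazzo, V. J. Mizel. Interpretation of the Lavrentiev phenomenon by relaxation. \emph{J. Funct. Anal.} 110 (1992), 434--460.
\bibitem{Cano} J. Cano. On the series defined by differential equations, with an extension of the Puiseux polygon construction to these equations. \emph{Analysis} 13 (1993), 103--119.
\bibitem{CM} R. Cerf, C. Mariconda. The Lavrentiev phenomenon. arXiv:2404.02901.
\bibitem{CHK} M. Claeys, D. Henrion, M. Kru\v z\'{\i}k. Semi-definite relaxations for optimal control problems with oscillation and concentration effects. \emph{ESAIM: COCV} 23 (2017), 95--117.
\bibitem{CV} F. H. Clarke, R. B. Vinter. Regularity of solutions to variational problems with polynomial Lagrangians. \emph{Bull. Polish Acad. Sci. Math.} 34 (1986), 73--81.
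\bibitem{FT} G. Fantuzzi, I. Tobasco. Sharpness and non-sharpness of occupation measure bounds for integral variational problems. arXiv:2207.13570.
\bibitem{FS} A. Fathi, A. Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton-Jacobi equation. \emph{Invent. Math.} 155 (2004), 363--388.
\bibitem{HM} A. C. Heinricher, V. J. Mizel. The Lavrentiev phenomenon for invariant variational problems. \emph{Arch. Rational Mech. Anal.} 102 (1988), 57--93.
\bibitem{HKW} D. Henrion, M. Kru\v z\'{\i}k, T. Weisser. Optimal control problems with oscillations, concentrations and discontinuities. \emph{Automatica} 103 (2019), 159--165.
\bibitem{KR} M. Korda, R. R\'{\i}os-Zertuche. The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132.
\bibitem{KO} K. Kurdyka, P. Orro. Distance g\'eod\'esique sur un sous-analytique. \emph{Rev. Mat. Univ. Complut. Madrid} 10 (1997), 173--182.
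\bibitem{LHPT} J. B. Lasserre, D. Henrion, C. Prieur, E. Tr\'elat. Nonlinear optimal control via occupation measures and LMI-relaxations. \emph{SIAM J. Control Optim.} 47 (2008), 1643--1666.
\bibitem{Mania} B. Mani\`a. Sopra un esempio di Lavrentieff. \emph{Boll. Un. Mat. Ital.} 13 (1934), 147--153.
\bibitem{Paw} W. Paw{\l}ucki. Le th\'eor\`eme de Puiseux pour une application sous-analytique. \emph{Bull. Polish Acad. Sci. Math.} 32 (1984), 555--560.
\bibitem{Putinar} M. Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.} 42 (1993), 969--984.
\bibitem{SHKK} K. Sehnalov\'a, D. Henrion, M. Korda, M. Kru\v z\'{\i}k. Solving unbounded optimal control problems with the moment-SOS hierarchy. arXiv:2503.12987.
\bibitem{Vinter} R. Vinter. Convex duality and nonlinear optimal control. \emph{SIAM J. Control Optim.} 31 (1993), 518--538.
\end{thebibliography}

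\end{document}
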